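# How Many Annotators Does It Take to Learn a Halfspace with Massart Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-independent learning of halfspaces when the labels come from a few annotators. The annotators are drawn from a pool that mislabels each point with probability at most $\eta<1/2$, but the errors of one annotator may be arbitrarily correlated. Drawing a new annotator for every example gives Massart noise, under which Diakonikolas, Gouleakis and Tzamos achieved error $\eta+\epsilon$ in polynomial time. We ask how many annotators are needed if each may label any number of examples.

Statistically, the answer does not depend on the dimension $d$. Computationally, $O(\log d)$ annotators suffice, and we prove that every efficient Statistical Query (SQ) learner needs $\Omega(\log d)$ of them to reach even $49\%$ error. This holds when each point is mislabeled by exactly $1\%$ of the pool and every annotator labels every example. Assuming subexponential hardness of learning parity with noise, nearly the same bound holds for all algorithms. For halfspaces with margin $\gamma$, we give a new algorithm with error $O(\eta(\gamma\eta)^{-2/k})$ from $k$ annotators, and an SQ lower bound of the same form.

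## 1 Introduction

A halfspace is a function $f:\mathbb R^d\to\{\pm1\}$ of the form $f(x)=\mathrm{sign}(\langle w^*,x\rangle)$. The difficulty of learning one under an arbitrary distribution depends on how its labels are corrupted. Under Random Classification Noise (RCN), where labels are flipped independently with probability $\eta<1/2$, polynomial time suffices [BFKV98]. In the agnostic model, where an adversary chooses the flips, even weak learning is believed to be intractable [Dan16]. Between the two lies Massart noise [Slo88, MN06], which flips the label of $x$ with an unknown probability $\eta(x)\le\eta$. For this model, Diakonikolas, Gouleakis and Tzamos [DGT19] gave a polynomial-time learner with error $\eta+\epsilon$.

The Massart model makes two assumptions: no point is mislabeled with probability above $\eta$, and different examples are mislabeled independently. Both hold if every example goes to a new random member of a mostly reliable pool of annotators. But a data set is often labeled by a handful of people, whose mistakes reflect their own biases [BB09]. We keep the first assumption and measure how much of the second is needed.

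**Definition 1.1 (Learning from $k$ annotators).** Fix a distribution $\mathcal D_x$ and a halfspace $f$. An *annotator* is a function $g$ with values in $[-1,1]$. Shown a point $x$, it returns a label in $\{\pm1\}$ with mean $g(x)$, so it errs with probability $\eta_g(x)=(1-f(x)g(x))/2$. It is *deterministic* if $g$ is $\pm1$-valued.

An *$\eta$-Massart pool* is a distribution over annotators with $\mathbf E_g[\eta_g(x)]\le\eta$ for every $x$ in the support of $\mathcal D_x$. It is an *$\eta$-RCN pool* if equality always holds.

Annotators $g_1,\dots,g_k$ are drawn independently from the pool, once. The learner then receives examples with independent points $x\sim\mathcal D_x$, through one of three increasingly strong kinds of access:

- *Anonymous:* each point is labeled by a uniformly random $g_i$, and $i$ is not revealed.
- *Separate:* the learner chooses which $g_i$ labels the next point.
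- *Shared:* every point is labeled by all $k$ annotators.

Let $\mathcal D$ be the law of $(x,y)$ when $y$ comes from a new annotator. The error of a hypothesis is $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$. Success probabilities include the draw of the annotators.

The distribution $\mathcal D$ is an ordinary Massart distribution, and every Massart distribution arises in this way. Independence matters little statistically: if $\eta=1\%$, empirical risk minimization on the labels of a *single* annotator reaches error $10\%$ with probability $2/3$. The basic computational question is the following.

> *Every point is mislabeled by at most $1\%$ of a pool. How many annotators must we draw in order to reach error $49\%$ efficiently?*

### 1.1 Our Results

The answer is logarithmic in the dimension.

**Theorem 1.2 (Main Result).** Fix $0<\eta<1/2$.

1. With $O(\log(d/\epsilon)/\epsilon^2)$ anonymous annotators, halfspaces can be learned to error $\eta+\epsilon$ in polynomial time.
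2. Every SQ learner of complexity $\mathrm{poly}(d)$ needs $\Omega(\log d)$ annotators to reach any constant error below $1/2$. This holds with shared access, for an $\eta$-RCN pool of deterministic annotators, and for halfspaces on the Boolean cube with margin $1/d$.

Part 1 is a short reduction to known algorithms (Theorem 2.1). Part 2 is our main contribution (Theorem 3.1(a)). For anonymous annotators, the factor $1/\epsilon^2$ is also necessary (Theorem 3.2). Under subexponential hardness of learning parity with noise (LPN), every polynomial-time algorithm needs $(\log d)^{1-o(1)}$ annotators (Theorem A.1).

When $\eta$ is small, the argument for part 1 uses about $\log(d)/\eta$ annotators to reach error $O(\eta)$. Under a margin, a different algorithm removes the factor $1/\eta$ and gives a guarantee for every $k$.

**Theorem 1.3 (Error versus number of annotators).** With separate access to $k$ annotators, halfspaces with margin $\gamma$ can be learned in time $\mathrm{poly}(d,1/\gamma,1/\eta)$ to error
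$$O\big(\eta\,(\gamma\eta)^{-2/k}\big).$$
Conversely, for $\gamma=1/d$, every SQ learner of complexity $\mathrm{poly}(d)$ has worst-case error at least $\min\{1/2,\ \eta\gamma^{-c/k}\}-\gamma^{c}$. Here $c>0$ depends only on the degree of the polynomial.

See Theorems 2.3 and 3.1(b). For $\eta\ge\gamma^{c/2}$, the best error of an efficient SQ learner is therefore $\min\{1/2,\ \eta\gamma^{-\Theta(1/k)}\}$, up to a constant factor.

**Discussion.** With shared access and constant $\eta$, a majority vote of $O(\log d)$ annotators corrects an entire polynomial-size training set, after which linear programming applies. Theorem 1.2 shows that this naive method uses the optimal number of annotators up to a constant. The hard pool is an RCN pool, so the theorem of [BFKV98] needs as many annotators as that of [DGT19].

**Broader Context.** It is tempting to explain the tractability of Massart noise by the fact that the adversary cannot concentrate its errors on chosen points. Our lower bound shows that this is not enough. A small flip probability at every point, with no independence, leaves even weak learning hard.

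### 1.2 Technical Overview

**Where independence is used.** The analysis in [DGT19] uses the noise only to show that $w^*$ has negative LeakyReLU loss. This is a statement about expectations, and one random annotator satisfies it with reasonable probability. However, the algorithm then needs the same statement on about $1/(\gamma\epsilon)$ regions that are computed from earlier labels. These regions can single out the points on which our annotators are wrong.

**The algorithm.** We use each annotator in one round only, so each round must achieve much more. We bound the LeakyReLU from below and abstain near the resulting hyperplane. Progress is measured by the *margin mass* $\mathbf E[|\langle w^*,x\rangle|\mathbf 1_S]$ of a region $S$. Lemma 2.4 shows that one convex program abstains on only a small fraction of this mass. The margin mass of repeated abstentions thus decays geometrically. It is always at least $\gamma$ times their probability, so logarithmically many rounds suffice.

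**The lower bound.** In known hard instances for weak learning, a small fixed set of points is very noisy, and clean labels on that set would reveal the secret. A Massart pool has no such set.

Our instance has $m=d^{\Omega(1)}$ secret keys, all of which are needed to predict the label. Each key has its own rare set of *overflow* points. An annotator who ignores the overflow of key $j$ makes errors only on that rare set, and reveals essentially nothing about key $j$. Now let each annotator ignore a random $\eta$-fraction of the keys. Every point is then mislabeled with probability at most $\eta$. Yet as long as $m\eta^k\gg1$, some key is ignored by all $k$ annotators. A sum of parities combines the keys in such a way that the dimension grows only polynomially with $m$.

### 1.3 Prior and Related Work

The algorithm of [DGT19] has been made proper [CKMY20], its sample size has been made independent of the bit complexity [DKT21], and the margin case now needs only $\tilde O(1/(\gamma\epsilon)^2)$ examples [CKST24, DZ24]. These works assume independent noise. The lower bounds of [DK22, NT22, DKMR22] concern errors up to $\eta$. They rule out weak learning only when some points have noise rate close to $1/2$.

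The closest model is that of Awasthi, Blum, Haghtalab and Mansour [ABHM17], where some labelers are perfect and the others are arbitrary. They observe that one random labeler per example produces Sloan's form of Massart noise, and that a few labelers suffice if each labels everything. They also note that the problem becomes agnostic if labelers are merely accurate on average over the points. A Massart pool lies between these two cases. Other work on crowds [HR19, ZS23, CAD22] studies the number of labels, or their statistical value. To our knowledge, no computational lower bound on the number of annotators was known.

We borrow several tools.

- Our loss, with its threshold $1/2$, is a rescaling of the reject-option hinge loss of Bartlett and Wegkamp [BW08]. We add the bound on margin mass. Splitting the domain by a counter resembles martingale boosting [LS05].
- Interpolating parity on the middle layers of the cube goes back to [ABFR94]. Parities underlie the agnostic hardness results of [KKMS08, Dan16].
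- Lemma 3.3 is Špalek's dual polynomial for OR [Špa08], read as a pair of distributions as in [BIVW16]. Letting the two classes overlap on a rare tail follows [DK22, NT22].
- The estimator in our RCN pool is familiar from population recovery [DRWY12]. The passage from near-orthogonality to SQ hardness follows [BFJ+94].

### 1.4 Preliminaries

We write $[m]=\{1,\dots,m\}$ and set $\mathrm{sign}(0)=1$. An instance has *margin* $\gamma$ if $\|w^*\|_2=1$ and all points in the support satisfy $\|x\|_2\le1$ and $|\langle w^*,x\rangle|\ge\gamma$. The Boolean cube is scaled to $\{\pm1/\sqrt d\}^d$. The learner knows $\eta$ and $\gamma$. Note that $\mathrm{err}(h)\le\Pr[h\ne f]+\eta$.

A *statistical query* [Kea98] is a $[-1,1]$-valued function of one example. An example carries $k$ labels under shared access and one label otherwise. Under separate access, the query also names the annotator. The answer is the expectation of the query up to an adversarial additive error $\tau$, the *tolerance*. A learner has *complexity* $T$ if it makes at most $T$ adaptive queries of tolerance $1/T$. Its computation is unrestricted.

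## 2 Algorithms for Learning from Few Annotators

### 2.1 Warm-up: Mixing the Annotators

We use the following form of the result of [DGT19], proved in [DKT21]. Given $\mathrm{poly}(d,1/\epsilon)$ examples of a halfspace with $\eta$-Massart noise, one can find a hypothesis of error at most $\eta+\epsilon$ with probability $9/10$. The running time is polynomial in $d$, $1/\epsilon$ and the bit complexity of the examples.

**Theorem 2.1.** Let $\eta+\epsilon<1/2$. With anonymous access to $k=O(\log(d/\epsilon)/\epsilon^2)$ annotators from an $\eta$-Massart pool, one can find $h$ with $\mathrm{err}(h)\le\eta+\epsilon$ in polynomial time, with probability $2/3$.

*Proof.* Let $\hat\eta(x)=\frac1k\sum_i\eta_{g_i}(x)$ be the noise rate of the observed distribution $\hat{\mathcal D}$. Its expectation $\eta(x)\le\eta$ is the noise rate of $\mathcal D$. Let $\mathcal D'$ have noise rate $\min\{\hat\eta(x),\eta+\epsilon/4\}$. We run the learner above with noise bound $\eta+\epsilon/4$ and accuracy $\epsilon/4$. Suppose it uses $N_0$ examples.

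By Hoeffding's inequality at each $x$,
$$\mathbf E[d_{\rm TV}(\hat{\mathcal D},\mathcal D')]\le e^{-k\epsilon^2/8}\le 1/(10N_0).$$
So the sample can be coupled to equal a sample from $\mathcal D'$ with probability $9/10$. Hence, with probability $8/10$, the output has error at most $\eta+\epsilon/2$ under $\mathcal D'$.

Moreover, $\mathbf E[d_{\rm TV}(\mathcal D',\mathcal D)]\le\mathbf E|\hat\eta(x)-\eta(x)|\le1/(2\sqrt k)$. For $k\ge100/\epsilon^2$, Markov's inequality bounds this distance by $\epsilon/2$ with probability $9/10$. ∎

**Remark 2.2.** The same variance bound gives $\mathbf E[d_{\rm TV}(\hat{\mathcal D},\mathcal D)]\le1/(2\sqrt k)$. Empirical risk minimization therefore reaches error $\mathrm{err}(f)+\epsilon$ with $O(1/\epsilon^2)$ annotators, in any dimension.

### 2.2 Large Margin Halfspaces: One Round per Annotator

For $0<\alpha\le1$, define
$$\phi_\alpha(u)=\max\{-u,\ -\alpha u,\ -\alpha\}.$$
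This function is convex, non-increasing and $1$-Lipschitz. Without the third term, it is a rescaling of the LeakyReLU loss of [DGT19].

For an annotator $g$, a region $S$ and $0<\kappa\le1$, let
$$\Phi_{g,S}(w)=\mathbf E\big[\mathbf 1_S(x)\,\phi_\alpha(y\langle w,x\rangle)\big]+\tfrac{\kappa^2}{2}\|w\|_2^2,$$
where $x\sim\mathcal D_x$ and $y$ comes from $g$. The *vote* of $w$ is $v_w(x)=\mathrm{sign}(\langle w,x\rangle)$ if $|\langle w,x\rangle|\ge1/2$. Otherwise $v_w(x)=0$, and we say that $w$ abstains.

**Algorithm 1.**

1. Set $\alpha=8\eta(\gamma\eta)^{-2/k}$, $\kappa=\eta(\gamma\eta)^4/k$ and $\mathrm{ab}_0\equiv0$.
2. For $t=1,\dots,k$:
   - For $j=0,\dots,t-1$, let $S_{t,j}=\{x:\mathrm{ab}_{t-1}(x)=j\}$. Using examples from $g_t$, find $w_{t,j}$ that minimizes $\Phi_{g_t,S_{t,j}}$ up to an additive $\kappa^2$.
   - Define $v_t=v_{w_{t,j}}$ on each $S_{t,j}$, and update the abstention count $\mathrm{ab}_t=\mathrm{ab}_{t-1}+\mathbf 1[v_t=0]$.
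3. Return $h=\mathrm{sign}(v_1+\dots+v_k)$.

**Theorem 2.3.** Suppose the instance has margin $\gamma$, the pool is $\eta$-Massart, and $1\le k\le\log_2(1/(\gamma\eta))$. Algorithm 1 runs in time $\mathrm{poly}(d,1/\gamma,1/\eta)$ and, with probability $2/3$, returns $h$ with
$$\mathrm{err}(h)\le330\,\eta\,(\gamma\eta)^{-2/k}.$$

At $k=\lfloor\log_2(1/(\gamma\eta))\rfloor$ the bound is already $O(\eta)$, and further annotators can be ignored. The bound is trivial if $\alpha>1$, so we assume $\alpha\le1$. We first analyze a single convex program, with no assumption on the annotator.

**Lemma 2.4.** Let $\mu(x)=|\langle w^*,x\rangle|\le1$. If $\Phi_{g,S}(w)\le\min\Phi_{g,S}+\kappa^2$, then

1. $\Pr[x\in S,\ v_w(x)=-y]\le2\alpha\Pr[S]+2\kappa^2$;
2. $\mathbf E\big[\mu\,\mathbf 1_S\,\mathbf 1[v_w=0]\big]\le\frac2\alpha\,\mathbf E[\mu\,\mathbf 1_S\,\eta_g]+\frac{5\kappa}{\alpha}$.

*Proof.* Write $\Phi=\Phi_{g,S}$. The quantity $\phi_\alpha(y\langle w,x\rangle)+\alpha$ is nonnegative, and it is at least $1/2$ when $v_w(x)=-y$. Since $\Phi(w)\le\Phi(0)+\kappa^2=\kappa^2$, we get
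$$\tfrac12\Pr[x\in S,\ v_w(x)=-y]+\tfrac{\kappa^2}2\|w\|_2^2\le\alpha\Pr[S]+\kappa^2 .$$
This proves part 1 and shows that $\|w\|_2\le2/\kappa$.

For part 2, we compare $w$ with $w'=w+w^*/2$.

- If $y=f(x)$, the argument of $\phi_\alpha$ grows by $\mu(x)/2\le1/2$, so the loss does not increase. If also $v_w(x)=0$, the argument stays below $1$, where the slope is at most $-\alpha$. The loss then falls by at least $\alpha\mu(x)/2$.
- If $y\ne f(x)$, the loss increases by at most $\mu(x)/2$.
- The regularizer increases by at most $\frac{\kappa^2}2(\|w\|_2+\frac14)\le\kappa+\kappa^2/8$.

Since $\Phi(w')-\Phi(w)\ge-\kappa^2$, it follows that
$$\tfrac\alpha2\,\mathbf E\big[\mu\mathbf 1_S\mathbf 1[v_w=0,\ y=f]\big]\le\tfrac12\,\mathbf E[\mu\mathbf 1_S\eta_g]+\tfrac52\kappa .$$
The abstentions with $y\ne f(x)$ contribute at most $\mathbf E[\mu\mathbf 1_S\eta_g]$ to the left side of part 2. As $1+1/\alpha\le2/\alpha$, the claim follows. ∎

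*Proof of Theorem 2.3.* The minimizer of each objective lies in the ball of radius $2/\kappa$. On this ball, one example gives an unbiased subgradient of norm at most $3$. Projected SGD therefore reaches accuracy $\kappa^2$ with probability $1-\delta$ in $O(\kappa^{-6}\log(1/\delta))$ steps (see [DGT19, Lemma 2.4]). Let $G_t$ be the event that all minimizations in the first $t$ rounds succeed. Taking $\delta=1/(12k^2)$ gives $\Pr[G_k]\ge11/12$ within the stated time.

*Few points abstain often.* Let $\rho=2\eta/\alpha=(\gamma\eta)^{2/k}/4$, and define
$$\Psi_t=\mathbf 1_{G_t}\cdot\mathbf E_x\big[\mu(x)\,\rho^{-\mathrm{ab}_t(x)}\big].$$
The regions $S_{t,j}$ are independent of $g_t$. Conditioned on the first $t-1$ rounds, the right side of Lemma 2.4(2) thus has expectation at most $\rho\,\mathbf E[\mu\mathbf 1_{S_{t,j}}]+5\kappa/\alpha$. A point of $S_{t,j}$ keeps its weight $\rho^{-j}$ unless round $t$ abstains on it, in which case its weight becomes $\rho^{-j-1}$. Summing over $j$,
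$$\mathbf E[\Psi_t]\le2\,\mathbf E[\Psi_{t-1}]+5k\kappa\rho^{-k}/\alpha\le2\,\mathbf E[\Psi_{t-1}]+1,$$
where we used $\rho^{-k}=4^k(\gamma\eta)^{-2}\le(\gamma\eta)^{-4}$. Since $\Psi_0\le1$, we get $\mathbf E[\Psi_k]\le2^{k+1}$. As $\mu\ge\gamma$,
$$\mathbf E\Big[\mathbf 1_{G_k}\Pr_x[\mathrm{ab}_k(x)\ge k/2]\Big]\le2^{k+1}\rho^{k/2}/\gamma=2\eta .$$

*Few votes are wrong.* If $v_t(x)=-f(x)$, then either $v_t(x)=-y$ or $y\ne f(x)$, where $y$ comes from $g_t$. By Lemma 2.4(1),
$$\mathbf E\Big[\mathbf 1_{G_k}\Pr_x[v_t=-f]\Big]\le2\alpha+2k\kappa^2+\eta\le2\alpha+2\eta .$$

If $h(x)\ne f(x)$ and $\mathrm{ab}_k(x)<k/2$, then more than $k/4$ of the votes on $x$ are wrong. Hence
$$\mathbf E\big[\mathbf 1_{G_k}\Pr_x[h\ne f]\big]\le2\eta+4(2\alpha+2\eta)\le10\alpha .$$
By Markov's inequality, with probability at least $11/12-1/4=2/3$ we have $\mathrm{err}(h)\le40\alpha+\eta\le41\alpha$. ∎

Algorithm 1 uses its data only to minimize Lipschitz convex objectives over a ball. It can therefore be run as an SQ learner of polynomial complexity [FGV17].

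## 3 Lower Bounds on the Number of Annotators

We say that error $e$ *can be forced* if, for every SQ learner of complexity $d^C$, there are a distribution on $\{\pm1/\sqrt d\}^d$, a halfspace with margin $1/d$, an $\eta$-Massart pool and valid query answers such that $\mathrm{err}(h)\ge e$ with probability $1-o(1)$.

**Theorem 3.1.** For every $C\ge1$ there is $c>0$ such that the following hold for all large $d$, all $0<\eta<1/2$ and all $k\ge1$.

- **(a)** With shared access and $k\le c\log d/\log(1/\eta)$, error $1/2-d^{-c}$ can be forced, using an $\eta$-RCN pool of deterministic annotators.
- **(b)** With separate access, error $\min\{1/2,\ \eta d^{c/k}\}-d^{-c}$ can be forced.

**Theorem 3.2.** For every $C\ge1$ and $0<\eta<1/2$ there is $c'>0$ such that the following holds for all large $d$ and all $d^{-c'}\le\epsilon\le c'$. With anonymous access and $k\le c'\log(d)/\epsilon^2$, error $\eta+3\epsilon/2$ can be forced.

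The three bounds use one construction with three different pools.

### 3.1 The Hard Halfspace

Fix $C$, and let $\sigma\in(0,1/10]$ be a constant chosen in Lemma 3.4. Set
$$\tau=d^{-C},\quad n=\lceil(6C+3)\log_2d\rceil,\quad K=\lceil\sigma n\rceil,\quad m=\lfloor e^{\sigma^2n/4}\rfloor,\quad R=m^2,\quad N=m^6 .$$
We assume throughout that $d$ is large, and we choose $c=c(C)>0$ so that $m\ge d^{2c}$.

**Lemma 3.3.** There are distributions $P,P'$ on $\{0,\dots,R\}$ with equal moments of all orders up to $n$, such that $P(0)=0$ and $P'(0)\ge1-1/m$.

*Proof.* Let $L=7m$ and $Z=\{0,1\}\cup\{Li^2:i\in[n]\}$, which is contained in $\{0,\dots,R\}$. For $v\in Z$, set $\omega(v)=\prod_{u\in Z\setminus\{v\}}(v-u)^{-1}$. These are the weights of a divided difference on $n+2$ nodes, so $\sum_v\omega(v)v^i=0$ for $0\le i\le n$. Also,
$$\frac{|\omega(Li^2)|}{|\omega(0)|}=\frac1{Li^2-1}\prod_{j\in[n]\setminus\{i\}}\frac{j^2}{|i^2-j^2|}=\frac{2\,(n!)^2}{(Li^2-1)(n-i)!\,(n+i)!}\le\frac4{Li^2}.$$
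These ratios sum to at most $7/L=1/m$, and $\omega(0)$ and $\omega(1)$ have opposite signs. The positive and negative parts of $\omega$ have equal mass. Normalize both, and let $P'$ be the one containing $0$ and $P$ the other. ∎

**Keys and blocks.** The secret consists of $m$ nonzero keys $s_1,\dots,s_m\in\{0,1\}^n$. An example contains independent uniform vectors $a_{j,i}\in\{0,1\}^n$ for $j\in[m]$ and $i\in[N]$. The vectors with first index $j$ form *block* $j$. With inner products taken over the integers, and $|s_j|$ denoting Hamming weight, let
$$r_{j,i}=\langle a_{j,i},s_j\rangle-\lfloor|s_j|/2\rfloor,\qquad U=\sum_{j,i}\big(\langle a_{j,i},s_j\rangle\bmod2\big).$$

The vector $a_{j,i}$ *overflows* if $|r_{j,i}|>K$. By Hoeffding's inequality, this has probability at most $2e^{-2K^2/n}\le2m^{-8}$. Let $F\subseteq[m]$ be the set of blocks that contain an overflow. The blocks are independent, and each lies in $F$ with probability at most $2m^{-2}$. Therefore
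$$\Pr[|F|\ge\ell]\le(2/m)^\ell\qquad\text{for all }\ell\ge1. \tag{1}$$

**Examples.** Independently of the blocks, draw a hidden bit $b\in\{\pm1\}$ with $\Pr[b=-1]=p\le1/2$. Then draw $V$ as follows:
$$V=0\ \text{ if } b=-1,\qquad V\sim P\ \text{ if } b=1,\ F=\emptyset,\qquad V\sim P'\ \text{ if } b=1,\ F\ne\emptyset .$$
The example is $z=((a_{j,i})_{j,i},\ \theta)$, where $\theta=U-V$. Given the keys, $z$ determines $V$ and $F$. The target is
$$f(z)=-1\iff V=0\ \text{ and }\ F=\emptyset .$$
In particular, $f=b$ whenever $F=\emptyset$. The posterior $q(z)=\Pr[b=-1\mid z]$ is
$$q(z)=\begin{cases}0&V\ge1,\\ 1&V=0,\ F=\emptyset,\\ \pi&V=0,\ F\ne\emptyset,\end{cases}\qquad\text{where }\ \pi=\frac p{p+(1-p)P'(0)} .$$

We use two versions of this distribution.

- In the *plain* version, $p=1/2$ and $P=P'$ is the point mass at $1$. Here $b$ is a function of $z$ and the keys.
- In the *overlapping* version, $P$ and $P'$ come from Lemma 3.3. We prescribe $\pi\in(0,1/2]$ and solve for $p$, which gives $\pi-1/m\le p\le\pi$.

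**Lemma 3.4.** If $\sigma=\sigma(C)$ is small enough, there is an injective map $z\mapsto x\in\{\pm1/\sqrt d\}^d$, independent of the keys, under which $f$ is a halfspace with margin $1/d$.

*Proof.* Let $B(r)=\frac1{(2K+1)!}\prod_{i=-K}^K(r-i)$. At an integer $r$, this polynomial vanishes if $|r|\le K$. Otherwise $|B(r)|=\binom{|r|+K}{2K+1}\ge1$.

Let $I_j$ be the polynomial of degree at most $2K$ that equals $(r+\lfloor|s_j|/2\rfloor)\bmod2$ at the integers $|r|\le K$. At an integer $|r|>K$, Lagrange's formula gives
$$|I_j(r)|\le\sum_{i=-K}^K\frac{(2K+1)!\,|B(r)|}{(K+i)!\,(K-i)!}=(2K+1)4^K|B(r)| .$$
Set $H=(2K+1)4^K+2$ and $T_j=I_j+HB^2$. Then $T_j(r_{j,i})$ equals $\langle a_{j,i},s_j\rangle\bmod2$ if $a_{j,i}$ does not overflow, and it is at least $2$ if it does. Consequently,
$$Q(z)=\sum_{j,i}T_j(r_{j,i})-\theta-\tfrac12$$
equals $V-\frac12$ when $F=\emptyset$, and is at least $V+\frac12$ otherwise. So $fQ\ge1/2$ everywhere.

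As coordinates, take the characters $(-1)^{\langle a_{j,i},u\rangle}$ for all $j,i$ and all $u\in\{0,1\}^n$ with $|u|\le4K+2$. Add the signs $\mathrm{sign}(\theta-l)$ for the integers $-mN<l\le mN$, whose sum is $2\theta$. These coordinates determine $z$.

Since $T_j$ has degree at most $4K+2$, the function $Q$ is a linear form $w$ in these coordinates. By Parseval's identity, the coefficients of each $T_j(r_{j,i})$ have Euclidean norm at most $2H\binom{n+K}{2K+1}^2$. Hence both $\|w\|_2$ and the number of coordinates are at most $2^{O(\sigma\log(1/\sigma))n}$. For small $\sigma$, this is at most $\sqrt d/2$.

Finally, pad with constant coordinates up to dimension $d$ and scale by $1/\sqrt d$. The margin is at least $1/(2\|w\|_2\sqrt d)\ge1/d$. ∎

From now on we identify $z$ with $x$. The proof also shows that $m\le d$, so $\tau\le1/m$.

### 3.2 One Missing Key Prevents Learning

Fix an index $j^*$ and all keys except $s=s_{j^*}$. Let $F^-=F\setminus\{j^*\}$, which does not depend on $s$. Let $\mathcal M_s$ be the law of $(z,b)$.

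We define a reference law $\mathcal M_0$, which does not involve $s$, by making two changes. The contribution of block $j^*$ to $U$ is replaced by an independent $Y\sim\mathrm{Bin}(N,1/2)$, and $F^-$ replaces $F$ in the rule for drawing $V$. We write $\mathcal M[\varphi]$ for the expectation of $\varphi$ under $\mathcal M$.

**Lemma 3.5.** In either version, for a uniformly random nonzero $s$ and every function $\varphi(z,b)\in[-1,1]$,
$$\mathbf E_s\big|\mathcal M_s[\varphi]-\mathcal M_0[\varphi]\big|\le2^{-n/3}.$$

*Proof.* Condition on $b$ and on all blocks other than $j^*$. These have the same law under $\mathcal M_0$ and under every $\mathcal M_s$. Let $A$ denote block $j^*$, let $U_s(A)$ be its contribution to $U$, and let $O_s(A)\in\{0,1\}$ indicate whether it contains an overflow.

Under $\mathcal M_0$, the variable $V$ now has a fixed law $P_0$. Under $\mathcal M_s$, its law given $A$ is $P_0+O_s\psi$, where $\psi=P'-P$ if $b=1$ and $F^-=\emptyset$, and $\psi=0$ otherwise.

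The query is a function $\varphi_t(A)$ of $A$ and of the integer $t\in[-R,N]$ obtained by subtracting the contribution of the other blocks from $\theta$. The difference between the two conditional expectations is $\sum_t\langle\varphi_t,\ X_{s,t}+W_{s,t}\rangle$, where the inner product is the average over $A$ and
$$X_{s,t}=P_0(U_s-t)-\mathbf E[P_0(Y-t)],\qquad W_{s,t}=O_s\,\psi(U_s-t).$$
Both functions are bounded by $1$ in absolute value. We show that each family is nearly orthogonal as $s$ varies.

Let $s\ne s'$ be nonzero. The parities of a uniform vector against $s$ and $s'$ are independent uniform bits. So $U_s$ and $U_{s'}$ are independent copies of $Y$, and $\langle X_{s,t},X_{s',t}\rangle=0$.

For the second family, record for each vector of $A$ its two parities and its two overflow indicators. Each of the four outcomes with no overflow has probability at least $1/4-4m^{-8}\ge3/16$. We may therefore generate each record as a mixture. With probability $3/4$ it is *free*, meaning that it has two independent uniform parities and no overflow. Otherwise it comes from a residual distribution.

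Except with probability $e^{-N/8}$, the number $N'$ of free records is at least $N/2$. Condition on which records are free, on all the other records, and on all parities against $s'$. This fixes $O_s$, $O_{s'}$ and $U_{s'}$, and leaves $U_s$ equal to a constant plus a $\mathrm{Bin}(N',1/2)$ variable. By Fourier inversion, the conditional mean of $\psi(U_s-t)$ has absolute value at most
$$\sup_{\xi}\ |\hat\psi(\xi)|\,|\cos(\xi/2)|^{N'},\qquad\text{where }\hat\psi(\xi)=\sum_v\psi(v)e^{\mathrm i\xi v}$$
and $\xi$ ranges over the period centered at $0$. On this range, $|\cos(\xi/2)|\le e^{-\xi^2/8}$.

The moments of $\psi$ vanish up to order $n$, so Taylor's theorem gives $|\hat\psi(\xi)|\le2(R|\xi|)^{n+1}$. For $|\xi|\le1/(2R)$, this is at most $2^{-n}$. For larger $|\xi|$, the product is at most $2e^{-N'/(32R^2)}\le2e^{-m^2/64}\le2^{-n}$. Hence
$$|\langle W_{s,t},W_{s',t}\rangle|\le2^{-n}+e^{-N/8}\le2^{1-n}.$$

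Now let $(Z_s)_s$ be either family, for a fixed $t$. With suitable signs, Cauchy–Schwarz gives
$$\mathbf E_s|\langle\varphi_t,Z_s\rangle|=\big\langle\varphi_t,\mathbf E_s[\pm Z_s]\big\rangle\le\Big(\frac1{2^n-1}+2^{1-n}\Big)^{1/2}\le2\cdot2^{-n/2}.$$
Summing over the two families and at most $2N$ values of $t$ gives $8N2^{-n/2}$. Since $N\le2^{n/10}$, this is at most $2^{-n/3}$. ∎

In each pool below, an annotator is specified by random parameters that are independent of the keys. Fix the parameters of the $k$ annotators and all keys other than $s$. We call the annotators *blind to $j^*$* if for every query $\varphi$ there is a function $\tilde\varphi(z,b)\in[-3,3]$, not depending on $s$, such that
$$\big|\mathbf E[\varphi]-\mathcal M_s[\tilde\varphi]\big|\le\tau/2\qquad\text{for every } s.$$

**Lemma 3.6.** Suppose the annotators are blind to $j^*$. Then the queries of any SQ learner of complexity $d^C$ can be validly answered so that, with probability at least $1-12/d$ over $s$ and the learner's coins,
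$$\Pr[h\ne f\ \text{ and }\ F=\emptyset]\ge p-4/m .$$

*Proof.* Answer each query with $\mathcal M_0[\tilde\varphi]$ if that answer is valid, and exactly otherwise.

Fix the coins and consider the run in which every answer is $\mathcal M_0[\tilde\varphi]$. Its queries and its output $h$ do not depend on $s$. Apply Lemma 3.5 and Markov's inequality to the functions $\tilde\varphi$ of this run and to $\mathbf 1[h(z)\ne b]$. Except with probability
$$(d^C+1)\cdot\frac{3\cdot2^{-n/3}}{\tau/2}\le\frac{12}d,$$
all their expectations under $\mathcal M_s$ and $\mathcal M_0$ agree within $\tau/2$. In that case all the answers are valid, so this is the actual run.

Under $\mathcal M_0$, given the blocks, $\theta$ equals a constant plus $Y-V$. Shifting $Y$ by one changes its law by $\max_u\Pr[Y=u]\le1/\sqrt N$ in total variation. So the laws of $z$ given $b=1$ and given $b=-1$ are within distance $R/\sqrt N=1/m$. Since $p\le1/2$, this gives $\Pr_{\mathcal M_0}[h\ne b]\ge p(1-1/m)$, and hence $\Pr_{\mathcal M_s}[h\ne b]\ge p-2/m$.

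Finally, $f=b$ when $F=\emptyset$, and $\Pr[F\ne\emptyset]\le2/m$ by (1). ∎

### 3.3 Three Pools

For each pool we exhibit independent events $E_1,\dots,E_m$, depending only on the parameters of the annotators, with two properties: $\Pr[E_j]\ge m^{-1/2}$, and on $E_j$ the annotators are blind to $j$. Some $E_{j^*}$ then occurs with probability at least $1-e^{-\sqrt m}$.

For independent uniform nonzero keys, the conclusion of Lemma 3.6 thus holds with probability $1-o(1)$. By averaging, it also holds with probability $1-o(1)$ for some fixed choice of keys.

*Proof of Theorem 3.1(a).* Use the plain version. The parameters of an annotator are a set $J\subseteq[m]$, which contains each index independently with probability $\eta$, and a uniform $u\in[-1,1]$. With $\vartheta=\eta/(1-\eta)<1$, define
$$G_J(z)=(1-2\eta)\Big(1-2\cdot\mathbf 1[b=-1]\,(-\vartheta)^{|F\setminus J|}\Big),\qquad g_{J,u}(z)=\mathrm{sign}(G_J(z)-u).$$
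These annotators are deterministic. The power of $-\vartheta$ lies in $[-\vartheta,1]$, and
$$(1-2\eta)(1+2\vartheta)=\frac{1-\eta-2\eta^2}{1-\eta}\le1 .$$
Hence $|G_J|\le1$ and $\mathbf E_u[g_{J,u}]=G_J$. Moreover,
$$\mathbf E_J\big[(-\vartheta)^{|F\setminus J|}\big]=\big(\eta-(1-\eta)\vartheta\big)^{|F|}=\mathbf 1[F=\emptyset].$$
So $\mathbf E[g_{J,u}(z)]=(1-2\eta)f(z)$ at every point, and this is an $\eta$-RCN pool.

Let $E_j$ be the event that $j$ lies in the sets $J$ of all $k$ annotators. It has probability $\eta^k\ge d^{-c}\ge m^{-1/2}$. On $E_{j^*}$, all $k$ labels are functions of $b$ and $F^-$. Substituting these functions into a query gives $\tilde\varphi$, so the annotators are blind to $j^*$.

By Lemma 3.6, $\Pr[h\ne f]\ge1/2-4/m$. Therefore
$$\mathrm{err}(h)=\eta+(1-2\eta)\Pr[h\ne f]\ge1/2-d^{-c}.\qquad∎$$

In this pool, every annotator with $|u|<1-2\eta$ is correct whenever $F=\emptyset$. So the lower bound holds even though a $1-2\eta$ fraction of the pool has overall error at most $d^{-c}$. If these annotators were exactly correct, as in [ABHM17], constantly many draws would suffice.

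*Proof of Theorem 3.1(b).* Use the overlapping version with $\pi=\min\{1/2,\eta d^{c/k}\}$. Let $J$ contain each index independently with probability $\eta/\pi$, and set
$$g_J(z)=1-2q(z)\,\mathbf 1[F\subseteq J].$$
This annotator is correct unless $V=0$ and $F\ne\emptyset$. At such a point its noise rate is $\pi\mathbf 1[F\subseteq J]$, which has mean $\pi(\eta/\pi)^{|F|}\le\eta$. So the pool is $\eta$-Massart.

Define $E_j$ as before. Its probability is $(\eta/\pi)^k\ge d^{-c}\ge m^{-1/2}$. Given $z$, the label from $g_J$ is distributed as $b$ if $F\subseteq J$, and it equals $1$ otherwise. On $E_{j^*}$, the conditions $F\subseteq J$ and $F^-\subseteq J$ are equivalent. For a query $\varphi$ to $g_J$, we may thus take $\tilde\varphi(z,b)=\varphi(z,b)$ if $F^-\subseteq J$, and $\tilde\varphi(z,b)=\varphi(z,1)$ otherwise.

All labels are correct when $F=\emptyset$. So Lemma 3.6 gives $\mathrm{err}(h)\ge p-4/m\ge\pi-5/m\ge\pi-d^{-c}$. ∎

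For anonymous access, it is enough that the information about one key cancels in the *average* of the annotators.

*Proof of Theorem 3.2.* Choose an integer constant $\ell=\ell(C)$ with $4(2/m)^\ell\le\tau/2$. Set $\pi=\eta+2\epsilon$, $\nu=2\ell\epsilon/\eta$ and $t=\lfloor k/2\rfloor$. For small $c'$ we have $\pi\le1/2$ and $\nu\le1/4$. Use the overlapping version with this $\pi$.

The parameters of an annotator are independent bits $\zeta_1,\dots,\zeta_m\in\{0,1\}$, each with mean $t/k+\nu$. Define
$$g(z)=1-2q(z)\Lambda(F),\qquad\Lambda(F)=\begin{cases}1-\frac1\ell\sum_{j\in F}(\zeta_j-t/k)&|F|\le\ell,\\0&|F|>\ell.\end{cases}$$
We have $\Lambda(\emptyset)=1$ and $0\le\Lambda\le2$. So the annotator is correct unless $V=0$ and $F\ne\emptyset$. At such a point its noise rate is $\pi\Lambda(F)\in[0,1]$, with mean at most
$$\pi(1-\nu/\ell)=(\eta+2\epsilon)(1-2\epsilon/\eta)\le\eta .$$
The pool is therefore $\eta$-Massart.

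Let $E_j$ be the event that exactly $t$ of the $k$ annotators have $\zeta_j=1$. We use the standard bounds
$$\Pr[\mathrm{Bin}(k,a)=t]\ge\frac{e^{-k\,\mathrm{KL}(t/k\,\|\,a)}}{k+1},\qquad\mathrm{KL}(a'\|a)\le\frac{(a-a')^2}{a(1-a)} .$$
For $k\ge2$ we have $t/k+\nu\in[1/3,3/4]$, so $\Pr[E_j]\ge e^{-6k\nu^2}/(k+1)$. This is also immediate for $k=1$. For small $c'$, both $e^{6k\nu^2}$ and $k+1$ are at most $m^{1/4}$. Thus $\Pr[E_j]\ge m^{-1/2}$.

Let $\bar\Lambda$ be the average of the functions $\Lambda$ of the $k$ annotators. On $E_{j^*}$ we have $\bar\Lambda(F)=\bar\Lambda(F^-)$ whenever $|F|\le\ell$. Write a query as $\varphi_0(z)+y\varphi_1(z)$, where $|\varphi_0|+|\varphi_1|\le1$. Its expectation is
$$\mathcal M_s\Big[\varphi_0+\varphi_1\cdot\big(1-2\cdot\mathbf 1[b=-1]\,\bar\Lambda(F)\big)\Big].$$
Replacing $F$ by $F^-$ gives a function $\tilde\varphi\in[-3,3]$ that does not depend on $s$. By (1), this changes the expectation by at most $4\Pr[|F|>\ell]\le\tau/2$. So the annotators are blind to $j^*$, and Lemma 3.6 gives
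$$\mathrm{err}(h)\ge\eta+2\epsilon-5/m\ge\eta+3\epsilon/2 .\qquad∎$$

## 4 Conclusions

Efficient learning of halfspaces under Massart noise, and even under RCN, depends on independence between the errors. Measured in annotators, the amount needed by efficient SQ learners is $\Theta(\log d)$, while a constant number suffices statistically. With margin $\gamma$, using $k$ annotators multiplies the achievable error by $\gamma^{-\Theta(1/k)}$.

Several questions remain open.

- With separate access and constant $\eta$, our bounds for error $\eta+\epsilon$ are $\Omega(\log(d)/\epsilon)$ and $O(\log(d/\epsilon)/\epsilon^2)$. Does knowing who labeled each example improve the dependence on $\epsilon$?
- Does Theorem 2.3 have an analogue without a margin?
- Our constant $c$ shrinks as $C$ grows. Is there a fixed $c>0$ for which $c\log d$ annotators force superpolynomial complexity?
- How many annotators are needed to learn disjunctions?

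## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

[ABHM17] P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. *COLT*, 2017.

[BB09] E. Beigman, B. Beigman Klebanov. Learning with annotation noise. *ACL*, 2009.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

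[BW08] P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.

[CAD22] C. Cheng, H. Asi, J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*, 2020.

[CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

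[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[DRWY12] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.

[DZ24] I. Diakonikolas, N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.

[FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[HR19] S. Heinecke, L. Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

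[LS05] P. Long, R. Servedio. Martingale boosting. *COLT*, 2005.

[MN06] P. Massart, E. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

[Slo88] R. Sloan. Types of noise in data for concept learning. *COLT*, 1988.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[ZS23] S. Zeng, J. Shen. Semi-verified PAC learning from the crowd. *AISTATS*, 2023.

## Appendix A: Hardness for All Efficient Algorithms

Section 3 uses noiseless parities, which an algorithm outside the SQ model could attack by Gaussian elimination. Here we replace them with noisy ones.

An *LPN sample* with secret $s\in\{0,1\}^n$ is a pair $(a,(-1)^{\langle a,s\rangle}e)$, where $a$ is uniform and the independent sign $e$ equals $-1$ with probability $1/4$. The assumption $\mathrm{LPN}(\beta)$ says that no algorithm running in time $2^{n^\beta}$ distinguishes LPN samples with a uniform secret from uniform pairs with constant advantage. The best known running time is $2^{O(n/\log n)}$ [BKW03], which is consistent with every $\beta<1$.

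**Theorem A.1.** Assume $\mathrm{LPN}(\beta)$ for some $\beta\in(1/2,1)$. Fix a rational $\eta\in(0,1/2)$ and a constant $0\le\lambda<2-1/\beta$. No $\mathrm{poly}(d)$-time algorithm with shared access to $k\le(\log d)^\lambda$ annotators outputs, with probability $2/3$, a polynomial-time evaluable hypothesis of error at most $0.49$. This holds for $\eta$-RCN pools of deterministic annotators and halfspaces on the cube with margin $1/d$.

*Proof.* Choose $\beta'\in(1/2,\beta)$ with $\lambda<2-1/\beta'$. Given $n$, set
$$d=2^{\lceil n^{\beta'}\rceil},\quad m=\lceil n\eta^{-k}\rceil,\quad L=1000,\quad N=128L^2m^2n,\quad K=\big\lceil\sqrt{n\ln(2nmN)}\,\big\rceil .$$
Since $(1+\lambda\beta')/2<\beta'$, both $\log(mN)$ and $K\log n$ are $o(\log d)$.

*The instance.* Fix keys $s_1,\dots,s_m$. Draw a uniform $b\in\{\pm1\}$ and uniform $t_1,\dots,t_m\in[L]$, and set $\theta=\sum_jt_j-\mathbf 1[b=1]$. Block $j$ consists of $N$ pairs $(a_{j,i},o_{j,i})$. Each is an LPN sample with secret $s_j$ whose sign has been multiplied by an independent sign of mean $t_j/L$. The example consists of the blocks and $\theta$. Define $r_{j,i}$ and $F$ as in Section 3.1. By Hoeffding's inequality, $\Pr[F\ne\emptyset]\le1/n$.

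The estimate
$$\hat t_j=\frac{2L}N\sum_io_{j,i}\,(-1)^{\langle a_{j,i},s_j\rangle}$$
has conditional mean $t_j$. It is within $1/(4m)$ of $t_j$ except with probability $2e^{-n}$. Let $\mathcal D_x$ be the law of the example conditioned on all $m$ estimates being this accurate. On its support, $\sum_j\hat t_j-\theta-\frac12$ is within $1/4$ of $b/2$. In particular, $b$ is a function of the example and the keys.

Let $f=b$ if $F=\emptyset$, and $f=1$ otherwise. With $I_j$, $B$ and $H$ as in Lemma 3.4, consider
$$Q=\frac{2L}N\sum_{j,i}o_{j,i}\big(1-2I_j(r_{j,i})\big)+(4LH+1)\sum_{j,i}B(r_{j,i})^2-\theta-\frac12 .$$
If $F=\emptyset$, then $Q=\sum_j\hat t_j-\theta-\frac12$. Each overflow moves the first term away from $\sum_j\hat t_j$ by at most $4LH\,B(r_{j,i})^2$, so its net effect is to add at least $1$. Hence $fQ\ge1/4$.

As coordinates, use the characters of degree at most $4K+2$ of each $a_{j,i}$, their products with $o_{j,i}$, and the signs encoding $\theta$. As in Lemma 3.4, the number of coordinates and the norm of the weight vector are $2^{O(K\log n)}\mathrm{poly}(mN)=d^{o(1)}$. After padding and scaling, $f$ has margin $1/d$.

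We use the pool from the proof of Theorem 3.1(a). The same calculation shows that it is an $\eta$-RCN pool for $f$.

*The reduction.* Suppose a learner as in the statement exists. We are given challenge pairs that are either LPN samples or uniform. Draw the parameters of $k$ annotators. Except with probability $(1-\eta^k)^m\le e^{-n}$, some index $j^*$ lies in all their sets $J$. Choose the keys $s_j$ for $j\ne j^*$ uniformly.

Generate examples as above, without the conditioning, using new challenge pairs for block $j^*$ each time. The $k$ labels depend only on $b$ and $F\setminus\{j^*\}$, so we can compute them. Run the learner within its time bound, and estimate $\Pr[h\ne b]$ on $n$ new examples.

- If the challenge consists of LPN samples, the simulation is within total variation distance $\mathrm{poly}(d)\,e^{-n}=o(1)$ of a true run with uniform keys. So with probability $2/3-o(1)$ we have $\eta+(1-2\eta)\Pr[h\ne f]\le0.49$. This implies $\Pr[h\ne f]\le0.49$, and hence $\Pr[h\ne b]\le0.49+o(1)$.
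- If the challenge is uniform, block $j^*$ is independent of $t_{j^*}$. Given the blocks and the other $t_j$, the laws of $\theta$ for $b=1$ and $b=-1$ are at total variation distance $1/L$. So every $h$ has $\Pr[h\ne b]\ge1/2-1/(2L)=0.4995$.

Comparing the estimate with $0.495$ distinguishes the two cases with advantage $2/3-o(1)$. The running time is $\mathrm{poly}(d)=2^{O(n^{\beta'})}$, which contradicts $\mathrm{LPN}(\beta)$. ∎
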